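# Towards an Exact Theory of Derivative-based Variable Importance in Softened Random Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

A fitted forest becomes differentiable when each split is replaced by a sigmoid gate. Deng et al. proposed to score a variable by the mean squared partial derivative of the resulting function. We determine what this score estimates for Mondrian forests with $M$ trees, lifetime $\lambda$ and gate slope $c$. As $c,\lambda\to\infty$, the posterior of the $j$-th score concentrates at $\Psi_j+M^{-1}(A\Psi_j+B\sum_{k\ne j}\Psi_k)$, where the $\Psi_k$ are the true importances and $A,B$ have exact order $1+c/\lambda$. Importance thus leaks to irrelevant variables, and the score is consistent if and only if $M\gg 1+c/\lambda$, although prediction is consistent for every $M$. We compute the constants for sharp gates, and for soft gates in high dimension. We also give a corrected score for which two trees suffice when $c=O(\lambda)$. For fixed $c$, the infinite forest smooths the regression function by means of Dirichlet processes and has no leakage.

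## 1 Introduction

The mean squared partial derivative $\Psi_j(f)=\int(\partial_jf)^2dP$ measures the importance of a variable in a way that does not refer to a model class [14]. For smooth $f$ and a design with positive density on a box, it vanishes exactly when $f$ ignores $x_j$.

Forests are piecewise constant, so this measure does not apply to them directly. Deng, Coker, Mukherjee, Liu and Coull [4] compute a Gaussian posterior for the leaf values of the hard trees, replace each split by a sigmoid of slope $c$, and then differentiate. They rank variables well with $c=1$ and 50 trees. Their Theorem 1 transfers posterior contraction from $f$ to $\Psi_j(f)$ when differentiation is a bounded operator on the model space. That bound depends on the forest, which grows with the sample. This leaves a basic question: *does softening a forest preserve the importance of its variables, and does an irrelevant variable keep importance zero?*

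To our knowledge, this question has not been studied. Soft trees are well established [6], and Linero and Yang [9] prove contraction rates for the regression function when gates and leaves are fitted together. Lucic et al. [11] soften fitted trees to search for counterfactuals. Existing guarantees for gradients of constant-leaf trees concern other estimators. Wycoff [17] uses differences of sibling means. Baptista, O'Reilly and Xie [2] bound the error of difference quotients of a hard Mondrian forest whose size grows with the sample. Liu et al. [10] convolve the fitted forest with a kernel, which perturbs the input once for all splits.

Sigmoid gates instead perturb the input afresh at every split. The softened tree therefore depends on the order of the splits, and not only on the function they represent. We analyze it through a random walker that descends the tree. The walker ends close to its input, but its mean displacement oscillates, and the oscillation survives differentiation.

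**Contributions.** We find the limit of the score for every relative growth of $M$, $c$ and $\lambda$ (Theorem 1). We determine the order of its bias and compute the constants in both extreme regimes (Theorem 2). This gives a necessary and sufficient condition for consistency, and a correction (Corollary 3). We also identify the limit for fixed $c$ (Theorem 4), where the walker turns out to follow Kerov's continuous hook walk [7].

## 2 Preliminaries

**Problem Setup.** Fix $d\ge2$ and $\mathcal X=[0,1]^d$. We observe $y_i=f_0(X_i)+\varepsilon_i$ for $i\le n$, where $f_0\in C^1(\mathcal X)$ and the errors are independent $\mathcal N(0,\sigma^2)$. The $X_i$ are independent with law $P$, which has a continuous positive density $\rho$ on $\mathcal X$. Write $\|\cdot\|_P$ and $\|\cdot\|_n$ for the population and empirical $L^2$ norms, and put
$$\Psi_j(f)=\|\partial_jf\|_P^2,\qquad \psi_j(f)=\|\partial_jf\|_n^2,\qquad \Psi_j=\Psi_j(f_0).$$

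### 2.1 Mondrian Trees

A Mondrian tree on a box $Q$ grows in continuous time [15]. Independently, each current cell $\prod_k[l_k,r_k]$ is cut along $\{x_k=u\}$ at rate $du$, for $u\in(l_k,r_k)$. Growth stops at the lifetime $\lambda$. We use three known facts [12, Fact 2 and Propositions 1 and 2].

- The restriction of a Mondrian tree to a smaller box is a Mondrian tree on that box.
- At time $t$, the distances from a fixed point to the $2d$ faces of its cell are independent exponentials of rate $t$, truncated at $\partial Q$.
- On $\mathcal X$, the expected number of leaves is $(1+\lambda)^d$.

### 2.2 The Softened Posterior

Let $g(z)=1/(1+e^{-z})$. Given $x$, a *walker* starts at the root. At a node $v$ that cuts coordinate $k_v$ at $u_v$, it tosses an independent coin $\theta_v\in\{0,1\}$ with mean $p_v=g(c(x_{k_v}-u_v))$, and goes right if $\theta_v=1$. Let $\phi_v(x)$ be the probability that it visits $v$. For leaves $\ell$, these are the soft features of [4, Appendix F.1].

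A standard normal prior on the leaf values of the hard tree gives independent posteriors
$$\beta_\ell\sim\mathcal N\Big(\frac{\sum_{X_i\in\ell}y_i}{n_\ell+\sigma^2},\ \frac{\sigma^2}{n_\ell+\sigma^2}\Big),$$
where $n_\ell$ counts the observations in $\ell$. Take $M$ independent Mondrian trees on $\mathcal X$, independent of the data, and fit each separately. Put
$$f_m=\sum_{\ell\text{ leaf of tree }m}\beta_\ell\phi_\ell,\qquad f=\frac1M\sum_{m=1}^Mf_m .$$

The parameters $M,c,\lambda$ may depend on $n$, and $\gamma=c/\lambda$ is the ratio of leaf width to gate width. We assume that, for some $\alpha\in(0,1)$,
$$\lambda\to\infty,\qquad \inf_nc>0,\qquad c^2\lambda^d\le n^{1-\alpha}.\tag{1}$$
With about $\sqrt n\log n$ leaves, as in [4], this allows $c$ up to $n^a$ for any $a<1/4$. The expectation $\mathbb E$ averages over the data, the trees and the posterior draw. Convergence in mean therefore implies posterior concentration.

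## 3 Methods

### 3.1 Quantifying Leakage between Variables

Let $z(v)$ be the centre of a cell $v$. For a tree on a box $Q$, define the walker's mean destination and its Jacobian:
$$H^Q(x)=\sum_\ell\phi_\ell(x)z(\ell),\qquad J^Q_{jk}=\partial_jH^Q_k .$$
Appendix A shows that $J^Q(x)$ converges as $Q\uparrow\mathbb R^d$. The limit $J$ has the identity matrix as its mean, and its law depends only on $d$ and $\gamma$. The *inflation* and *leakage* constants are
$$A_d(\gamma)=\operatorname{Var}J_{11},\qquad B_d(\gamma)=\operatorname{Var}J_{12}.$$

We also consider the *cross-tree score*
$$\tilde\psi_j=\frac1{M(M-1)}\sum_{m\ne m'}\langle\partial_jf_m,\partial_jf_{m'}\rangle_n .$$
Deleting diagonal terms is a classical device for quadratic functionals [5]. Here the diagonal is indexed by trees, all of which use the same data.

### 3.2 Theoretical Guarantees

**Posterior Limit.** The first result describes the score when the gates sharpen with the sample size.

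**Theorem 1 (Limit of the importance score).** *Assume (1) and $c\to\infty$, and put*
$$\Lambda_j=A_d(\gamma)\Psi_j+B_d(\gamma)\sum_{k\ne j}\Psi_k .$$
*For every sequence $M\ge1$, we have $\mathbb E\|f-f_0\|_n^2\to0$ and*
$$\mathbb E\Big|\psi_j(f)-\Psi_j-\frac{\Lambda_j}M\Big|=o\Big(1+\frac{1+\gamma}M\Big).$$

The proof is in Appendix B. Terms of order $1/M$ also occur in the prediction risk of purely random forests [1], where they vanish as the leaves shrink. The next result shows that $\Lambda_j$ does not.

**Theorem 2 (The constants).**

1. *There are $0<a_d\le a_d'<\infty$ such that $A_d(\gamma)$ and $B_d(\gamma)$ lie between $a_d(1+\gamma)$ and $a_d'(1+\gamma)$ for all $\gamma>0$.*
2. *For every $d$, as $\gamma\to\infty$,*
$$A_d(\gamma)\sim\frac\gamma4,\qquad B_d(\gamma)\sim\frac{1-\log2}3\,\gamma .$$
3. *The limits $A_d(0)$ and $B_d(0)$ as $\gamma\to0$ exist. As $d\to\infty$,*
$$A_d(0)\sim\frac{32-3\pi^2}{108\,d},\qquad B_d(0)\sim\frac{12\zeta(3)+\pi^2-24}{36\,d^2}.$$

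The proof is in Appendix C.

**Consistency.** The two theorems determine how many trees are needed.

**Corollary 3.** *Assume (1), $c\to\infty$, and that $f_0$ is not constant. For every $j$:*

1. *$\psi_j(f)\to\Psi_j$ in probability if and only if $(1+\gamma)/M\to0$.*
2. *If $(1+\gamma)/M$ is bounded away from zero, equal-tailed credible intervals of any fixed level cover $\Psi_j$ with probability tending to zero.*
3. *If $M\ge2$ and $\gamma=O(M)$, then $\mathbb E|\tilde\psi_j-\Psi_j|\to0$.*

In particular, the conclusion of [4, Theorem 1] fails for softened Mondrian forests with a bounded number of trees.

**Fixed Gates.** For $x\in\mathcal X$, let $U_k$ be a logistic variable with location $x_k$ and scale $1/c$, clipped to $[0,1]$. Let $Y_k$ be the mean of a Dirichlet process whose base measure is the law of $U_k$, with total mass one. Take the $Y_k$ independent and define $\mathcal K_cf_0(x)=\mathbb Ef_0(Y)$.

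**Theorem 4 (Fixed gate slope).** *Assume (1) with $c$ fixed, and obtain the trees by stopping infinite Mondrian trees at time $\lambda$. There are independent, identically distributed functions $F_m^\infty$, with mean $\mathcal K_cf_0$, whose average $F^\infty$ over $m\le M$ satisfies*
$$\mathbb E|\psi_j(f)-\Psi_j(F^\infty)|\to0,\qquad \mathbb E\Psi_j(F^\infty)=\Psi_j(\mathcal K_cf_0)+\frac{V_j}M .$$
*The constant $V_j$ is positive for every $j$ unless $f_0$ is constant.*

*If $M\to\infty$, then $\psi_j(f)\to\Psi_j(\mathcal K_cf_0)$ in mean. This limit is zero for every $c$ if $f_0$ ignores $x_j$. Otherwise it is positive for all sufficiently large $c$.*

The proof is in Appendix D. The one-dimensional distributional identity behind $\mathcal K_c$ is due to Kerov [7] and to Cifarelli and Regazzini [3].

## 4 Analysis of the Regimes

The following observations are consequences of the theorems.

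**O1: A correct ranking can hide the bias.** The limit in Theorem 1 equals
$$\Big(1+\frac{A_d-B_d}M\Big)\Psi_j+\frac{B_d}M\sum_k\Psi_k,$$
which is the same affine function of $\Psi_j$ for every $j$. Its slope is positive when $\gamma$ is large, when $d$ is large and $\gamma$ is small enough, and when $M\gg1+\gamma$. In these cases a rank criterion such as AUROC is asymptotically perfect, even when credible intervals exclude zero for every irrelevant variable.

**O2: Sharp gates cause large leakage.** Increasing $c$ brings the prediction closer to the hard forest. But if $\gamma/M\to\infty$, then
$$\frac{4M}\gamma\,\psi_j(f)\to\Psi_j+\tfrac43(1-\log2)\sum_{k\ne j}\Psi_k .$$
With one relevant variable, every irrelevant variable receives about 41% of its score. With five equally important variables, the figure is about 78%.

**O3: With soft gates, dimension reduces leakage.** The constants in Theorem 2(3) are about $0.022/d$ and $0.0082/d^2$. Cuts in the other coordinates spread the walker over independent subtrees, so a single tree already performs some of the averaging of a forest. Here $n\to\infty$ is taken before $d\to\infty$.

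## 5 Discussion and Future Directions

For Mondrian forests, the results suggest keeping the gates at least as wide as the leaves and using the cross-tree score. Averaging the separate scores $\psi_j(f_m)$ does not help, since that average retains the full bias $\Lambda_j$ for every $M$.

**Limitations.** Our trees are independent of the labels, and our inputs are continuous. The experiments in [4] use extremely randomized trees, whose splits depend on the labels, and our theorems do not cover them. We have not proved that the slope in O1 is positive for all $(d,\gamma,M)$. Corollary 3 gives consistency of $\tilde\psi_j$, but not calibrated intervals for it.

## References

[1] S. Arlot and R. Genuer. Analysis of purely random forests bias. arXiv:1407.3939.

[2] R. Baptista, E. O'Reilly and Y. Xie. TrIM: Transformed iterative Mondrian forests for gradient-based dimension reduction and high-dimensional regression. arXiv:2407.09964.

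[3] D. M. Cifarelli and E. Regazzini. Distribution functions of means of a Dirichlet process. *Ann. Statist.* 18, 1990.

[4] W. Deng, B. Coker, R. Mukherjee, J. Z. Liu and B. A. Coull. Towards a unified framework for uncertainty-aware nonlinear variable selection with theoretical guarantees. arXiv:2204.07293.

[5] P. Hall and J. S. Marron. Estimation of integrated squared density derivatives. *Statist. Probab. Lett.* 6, 1987.

[6] O. İrsoy, O. T. Yıldız and E. Alpaydın. Soft decision trees. *ICPR*, 2012.

[7] S. V. Kerov. Transition probabilities for continual Young diagrams and the Markov moment problem. *Funct. Anal. Appl.* 27, 1993.

[8] R. Lachièze-Rey. Mixing properties for STIT tessellations. *Adv. Appl. Probab.* 43, 2011.

[9] A. R. Linero and Y. Yang. Bayesian regression tree ensembles that adapt to smoothness and sparsity. *J. R. Stat. Soc. B* 80, 2018.

[10] Z. Liu, P. Luong, M. Boley and D. F. Schmidt. Improving random forests by smoothing. arXiv:2505.06852.

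[11] A. Lucic, H. Oosterhuis, H. Haned and M. de Rijke. FOCUS: Flexible optimizable counterfactual explanations for tree ensembles. *AAAI*, 2022.

[12] J. Mourtada, S. Gaïffas and E. Scornet. Minimax optimal rates for Mondrian trees and forests. *Ann. Statist.* 48, 2020.

[13] D. Romik. Explicit formulas for hook walks on continual Young diagrams. arXiv:math/0303376.

[14] L. Rosasco, S. Villa, S. Mosci, M. Santoro and A. Verri. Nonparametric sparsity and regularization. *JMLR* 14, 2013.

[15] D. M. Roy and Y. W. Teh. The Mondrian process. *NIPS*, 2008.

[16] R. J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Mach. Learn.* 8, 1992.

[17] N. Wycoff. Regression trees know calculus. arXiv:2405.13846.

## A Technical Derivations for the Walker

Put $\tau=\min(c,\lambda)$ and $\kappa=c/\tau=\max(1,\gamma)$. Distances and diameters are in the supremum norm, and $\bar p=1-p$. The notation $\|\cdot\|_q$ is the $L^q$ norm of a random variable, and $\mathbb E_T$ averages over the coins given the tree. Constants $C$ do not depend on $n,M,c,\lambda,x$ or the root box.

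Let $\bar f(v)$ be the $P$-average of $f_0$ over $v$. Let $F_m=\sum_\ell\bar f(\ell)\phi_\ell$ be the noiseless version of $f_m$, and let $F=M^{-1}\sum_mF_m$.

### A.1 Poisson Description

Fix a box $Q$, a point $x\in Q$ and a coordinate $j$. The walker's cell at time $t$ is $I_t=\prod_k[L^k_t,R^k_t]$, with side lengths $W^k_t$. Averaged over the tree, it can be generated as follows.

For each $k$, take an independent unit-rate Poisson process of points $(u,t)\in\mathbb R\times(0,\infty)$. Give each point a coin $\theta$ with mean $p(u)=g(c(x_k-u))$. A point that falls in the current $k$-th side is a cut on the walker's path. It replaces $L^k$ if $\theta=1$, and $R^k$ otherwise. In particular, the $d$ sides evolve independently.

Call a point *wrong* if $\theta\ne1\{u<x_k\}$. Using only points with $t\le\tau$, define the following variables.

- $\omega$ is the largest distance $|u-x_k|$ of a wrong point in any coordinate, or $0$ if there is none.
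- $D$ is the least $r$ such that, for every $k$, both $(x_k+\omega,x_k+r]$ and $[x_k-r,x_k-\omega)$ contain a point.
- $\Sigma_\delta$ is the sum of $|\theta-p(u)|$ over points in coordinate $j$ with $|u-x_j|\ge\delta$, and $\Sigma=\Sigma_0$.

Let $\Gamma$ be the sum of the diameters of the cells on the path that are cut during $(\tau,\lambda]$. Put $Z=c(D\Sigma+\Gamma)$.

**Lemma 5.** *For integers $q\ge1$ and $a\ge0$:*

(a) *$\|W^k_t\|_q\le4q/t$, and $\mathbb P(W^k_t\le w)\le2tw$ for $w<W^k_0$.*

(b) *For $t\ge c$, the number of cuts on the path during $(c,t]$ has $L^q$ norm at most $C(1+\log(t/c))$. The sum of the diameters of the path cells cut after $t$ has $L^q$ norm at most $C/t$.*

(c) *$I_\tau\subset x+[-D,D]^d$. For $r>0$, $\mathbb P(\omega\ge r)\le2d\kappa^{-1}e^{-cr}$ and $\mathbb P(D>2r)\le4de^{-\tau r}$.*

(d) *$\|\Sigma\|_q\le C$, $\ \mathbb E[Z^q(1+\tau D)^a]\le C\kappa^{q-1}$, and $\mathbb E(cD\Sigma_\delta)^q\le C\kappa^{q-1}e^{-c\delta/2}$.*

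*Proof.* (a) A side of length $W$ is cut at rate $W$, and the larger piece has mean relative length $3/4$. Hence
$$\tfrac{d}{dt}\mathbb EW^q\le-\tfrac14\mathbb EW^{q+1}\le-\tfrac14(\mathbb EW^q)^{1+1/q},$$
which integrates to the first bound. The length can drop below $w$ only through a cut within $w$ of an endpoint. Such cuts occur at rate at most $2w$.

(b) Given $I_s$, the number of path cuts during $(s,2s]$ is dominated by a Poisson variable with mean $s\sum_kW^k_s$. By (a), all its moments are bounded. Each cell cut in this period has diameter at most $\operatorname{diam}I_s$. Apply Cauchy–Schwarz and sum over dyadic periods.

(c) Up to time $\tau$ we have $L^k\le x_k+\omega$. A point $u\in(x_k+\omega,x_k+D]$ has coin $0$, so $R^k\le u$ after it arrives. The left side is symmetric.

Wrong points have intensity at most $e^{-c|u-x_k|}$, which gives the bound on $\omega$. If $\omega<r$ and $D>2r$, then one of the $2d$ intervals at distances between $r$ and $2r$ from $x$ is empty. This has probability at most $2de^{-\tau r}$.

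(d) The Poisson sum $\Sigma$ has terms at most $1$ and mean $\tau\int2p\bar p\,du=2/\kappa\le2$. Its moments are therefore bounded.

Adding a point at $u$ in coordinate $j$ increases $\Sigma$ by at most $1$. It also leaves the tail bound on $D$ valid for $r>|u-x_j|$. Mecke's formula, applied to one factor $\Sigma_\delta$, gives for integers $b\ge0$
$$\mathbb E[\Sigma_\delta^q(1+\tau D)^b]\le C\tau\int_{|u-x_j|\ge\delta}p\bar p\,(1+\tau|u-x_j|)^b\,du\le C\kappa^{-1}e^{-c\delta/2}.$$
Since $cD=\kappa\tau D$, this bounds the terms involving $\Sigma$. Finally, $\Gamma=0$ unless $\tau=c$, and in that case (b) gives $\|c\Gamma\|_{2q}\le C$. ∎

### A.2 Derivative Estimates

Let $S_j(v)$ be the sum of $\theta_w-p_w$ over the cuts $w$ in coordinate $j$ on the path to $v$. Then $\partial_j\phi_v=c\,\phi_vS_j(v)$.

Let $h$ assign a number to each cell and to the singleton $\{x\}$, and hold these numbers fixed when differentiating. Put $h_v=h(\{x\})$ if $v$ is cut by time $\tau$, and $h_v=h(v)$ otherwise. The coin $\theta_v$ is independent of whether $v$ is visited, so
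$$\partial_j\sum_\ell h(\ell)\phi_\ell(x)=\mathbb E_T\xi,\qquad \xi=c\sum_{v\text{ on the path},\ k_v=j}(\theta_v-p_v)\big(h(I_\lambda)-h_v\big).\tag{2}$$
This is the likelihood-ratio formula with baselines [16].

**Lemma 6.** *For every integer $q\ge1$:*

(a) *$\mathbb E|\partial_jF_1(x)|^q$ and $\mathbb E|J^Q_{jk}(x)|^q$ are at most $C\kappa^{q-1}$.*

(b) *As $\tau\to\infty$, uniformly in $x\in\mathcal X$,*
$$\mathbb E\Big|\partial_jF_1(x)-\sum_k\partial_kf_0(x)J^{\mathcal X}_{jk}(x)\Big|^q=o(\kappa^{q-1}).$$

(c) *Suppose the tree on $Q$ is the restriction of the tree on $Q'\supset Q$, and $x\in Q$ has distance $\delta$ from $\partial Q$. Then*
$$\mathbb E|J^Q_{jk}(x)-J^{Q'}_{jk}(x)|^q\le C\kappa^{q-1}/(1+\tau\delta).$$

(d) *If $\lambda\ge c$, growing the tree to any larger lifetime changes $\partial_jF_1(x)$ and $J^Q_{jk}(x)$ by at most $C\gamma(1+\log(1/\gamma))$ in $L^q$.*

*Proof.* (a) Take $h=\bar f$ with $\bar f(\{x\})=f_0(x)$, or $h=z_k$ with $z(\{x\})=x$. In both cases $|\xi|\le CZ$. Apply Jensen's inequality and Lemma 5(d).

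(b) Take $h=\bar f-\nabla f_0(x)\cdot z$. Let $\varpi$ be a bounded modulus of continuity for both $\nabla f_0$ and $\rho$. Within distance $D$ of $x$, the function $y\mapsto f_0(y)-\nabla f_0(x)\cdot y$ has Lipschitz constant at most $C\varpi(2D)$. For a cell $v$ in that region, the $P$-barycentre is within $C\varpi(2D)\operatorname{diam}v$ of $z(v)$. Thus, for every $\delta>0$,
$$|\xi|\le C\varpi(2D)Z\le C\big(\varpi(\delta)+D/\delta\big)Z .$$
Use Lemma 5(d), let $\tau\to\infty$, and then let $\delta\to0$.

(c) Use the same coins in both trees, and let the Poisson points describe the walker in $Q'$. If $\omega<\delta$, the walker in $Q$ occupies $I_t\cap Q$ up to time $\tau$. If moreover $D<\delta$, the two walkers coincide from time $\tau$ onward, and $|\xi^Q-\xi^{Q'}|\le cD\Sigma_\delta$. Lemma 5(d) bounds this contribution.

On $\{\omega\ge\delta\}$, Cauchy–Schwarz bounds the contribution of each of $|\xi^Q|^q$ and $|\xi^{Q'}|^q$ by
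$$C\kappa^{q-1/2}(\kappa^{-1}e^{-c\delta})^{1/2}=C\kappa^{q-1}e^{-c\delta/2}.$$

There remains the event $\{\omega<\delta\le D\}$. If $\lambda>c$, then $\kappa=1$, and Cauchy–Schwarz with the tail bound on $D$ suffices. If $\lambda\le c$, both walks end at time $\tau$, so both $|\xi|$ are at most $Z$ on this event. Now use $1\{D\ge\delta\}\le(1+\tau D)/(1+\tau\delta)$ and Lemma 5(d).

(d) Each existing term of $\xi$ changes by at most $Cc|\theta_v-p_v|\operatorname{diam}I_\lambda$. Each new term is at most $Cc\operatorname{diam}v$. Apply Lemma 5(a), (b) and (d). ∎

We also need a deterministic bound. Let $H^v$ be the mean destination of a walker started at node $v$, and let $v_-,v_+$ be the children of $v$. Differentiating one gate at a time gives
$$J^Q_{jk}(x)=c\sum_{v:\,k_v=j}\phi_v(x)\,g'(c(x_j-u_v))\big(H^{v_+}_k(x)-H^{v_-}_k(x)\big).\tag{3}$$
Since $\int(g')^2=1/6$, a tree with $\nu$ cuts satisfies
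$$\int_{\mathbb R}(J^Q_{jk})^2\,dx_j\le\tfrac16\,c\,\nu^2(\operatorname{diam}Q)^2.\tag{4}$$
The count $\nu$ is dominated by a Yule process of rate $d\operatorname{diam}Q$ at time $\lambda$. Each moment of $\nu$ is thus bounded in terms of $\lambda\operatorname{diam}Q$.

### A.3 The Stationary Jacobian

Take consistent Mondrian trees on boxes increasing to $\mathbb R^d$. By Lemma 6(c), $J^Q(x)$ converges in every $L^q$ to a limit $J(x)$, and the bounds (a) and (c) hold for this limit. By translation and scaling, its law depends only on $d$ and $\gamma$.

Reflecting a coordinate $k\ne j$ about $x$ changes the sign of $J_{jk}$ and preserves the other entries of row $j$. The entries of a row are therefore uncorrelated.

For a cube centred at $x$, symmetry gives $\mathbb EH^Q(x)=x$. Walkers in two boxes, driven by the same Poisson points, reach the same leaf when $D$ is less than the distance from $x$ to both boundaries. Hence $\mathbb EH^Q(x)\to x$ as $Q\uparrow\mathbb R^d$. With $e_j$ the $j$-th unit vector,
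$$\mathbb EJ_{jk}=\lim_Q\int_0^1\mathbb EJ^Q_{jk}(te_j)\,dt=\lim_Q\mathbb E\big[H^Q_k(e_j)-H^Q_k(0)\big]=1\{j=k\}.$$

## B Proofs for the Posterior Limit

**Lemma 7.** *Under (1), $\mathbb E\|f-F\|_n^2\to0$ and $\mathbb E|\psi_j(f)-\Psi_j(F)|=o(1+\kappa/M)$.*

*Proof.* Condition on a tree $T$ and on $X_1$. Let $n'_\ell\sim\mathrm{Bin}(n-1,P(\ell))$ count the other observations in $\ell$. Given which observations these are, their residuals $y_i-\bar f(\ell)$ are independent and centred, with bounded variance. Therefore
$$\mathbb E\big[(\beta_\ell-\bar f(\ell))^2\mid T,X_1\big]\le C\,\mathbb E\Big[\frac1{1+n'_\ell}\Bigm|T\Big]\le\frac C{1+n\operatorname{vol}\ell}.$$
Jensen's inequality over trees and over leaves gives
$$\mathbb E\|\partial_j(f-F)\|_n^2\le Cc^2\sup_x\mathbb E\frac{S_j(I_\lambda)^2}{1+n\operatorname{vol}I_\lambda}.$$

Lemma 5 gives $\|S_j(I_\lambda)\|_q\le C\log n$ for each $q$. By Lemma 5(a) and independence of the sides, $\mathbb E(\operatorname{vol}I_\lambda)^{-s}\le C\lambda^{ds}$ for each $s\in(0,1)$. Use $(1+z)^{-1}\le z^{-(1-\alpha/2)}$ and Hölder's inequality with an exponent close to $1$. The last display is then at most
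$$Cc^2(\lambda^d/n)^{1-\alpha/2}\log^2n\le Cn^{-\alpha/2}\log^2n .$$
The same argument without $cS_j$ proves the first claim.

By Lemma 6(a) with $q=1,2,4$ and independence of the trees,
$$\mathbb E(\partial_jF(x))^2\le C(1+\kappa/M),\qquad \mathbb E(\partial_jF(x))^4\le C(1+\kappa/M)^3 .$$
The first bound and Cauchy–Schwarz give $\mathbb E|\psi_j(f)-\psi_j(F)|=o(1+\kappa/M)$. Since $F$ is independent of the design, the second gives
$$\mathbb E|\psi_j(F)-\Psi_j(F)|\le Cn^{-1/2}(1+\kappa/M)^{3/2}.$$
This is $o(1+\kappa/M)$ because $\kappa\le\sqrt n$ for large $n$. ∎

**Proof for Theorem 1.** Here $\tau\to\infty$. Since $\mathbb E(F(x)-f_0(x))^2\le C\,\mathbb ED^2\to0$, Lemma 7 proves the claim about prediction. It remains to study $\Psi_j(F)$.

*Step 1: mean and variance.* Write $\partial_jF_m=G+\eta_m$, where $G=\mathbb E\partial_jF_1$. By Lemma 6(a)–(c) and Appendix A.3, at every interior point $G(x)\to\partial_jf_0(x)$ and
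$$\mathbb E\eta_1(x)^2=A_d(\gamma)(\partial_jf_0(x))^2+B_d(\gamma)\sum_{k\ne j}(\partial_kf_0(x))^2+o(\kappa).$$
Also $|G|\le C$ and $\mathbb E\eta_1^2\le C\kappa$ everywhere. Dominated convergence gives
$$\|G\|_P^2\to\Psi_j,\qquad \mathbb E\|\eta_1\|_P^2=\Lambda_j+o(\kappa).$$
The next three steps prove
$$\mathbb E\big|\|\eta_1\|_P^2-\Lambda_j\big|=o(\kappa),\qquad \sup_{\|\chi\|_P\le1}\mathbb E\langle\eta_1,\chi\rangle_P^2=o(\kappa).\tag{5}$$

*Step 2: localization.* Fix a large $K$. Divide $\mathcal X$ into $N^d$ equal cubes $Q_a$, where $N=\lceil\tau/K\rceil$. On $Q_a$, use the restricted tree to define
$$\eta^*=\sum_k\partial_kf_0\cdot\big(J^{Q_a}_{jk}-\mathbb EJ^{Q_a}_{jk}\big).$$
By Lemma 6(b) and (c),
$$\mathbb E\|\eta_1-\eta^*\|_P^2\le\kappa\big(o(1)+\epsilon_K\big),\qquad \epsilon_K\to0\text{ as }K\to\infty.\tag{6}$$

The variables $E_a=\kappa^{-1}N^d\int_{Q_a}(\eta^*)^2dP$ satisfy $\|E_a\|_4\le C_K$. If $\kappa=1$, this follows from Lemma 6(a). If $\kappa>1$, then (4) gives $E_a\le C(1+K\nu^2)$, and $\lambda\operatorname{diam}Q_a\le K$.

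*Step 3: distant cubes are nearly independent.* We use a separating cut, as in the mixing theory of random tessellations [8]. Suppose two cubes have a gap of at least $i/N$ in some coordinate. While they lie uncut in one cell, cuts that separate them arrive at a constant rate $R\ge i/N$. Cuts that meet either cube arrive at a constant rate of at most $2d/N$.

Let $\mathcal L_t$ be the law of two independent trees on these cubes that start growing at time $t$. The joint law of the two restrictions dominates the measure
$$\int_0^\infty Re^{-(R+2d/N)t}\mathcal L_t\,dt .$$
So does the product of their marginal laws, because two independent trees are both uncut at time $t$ with probability $e^{-2dt/N}$. This measure has mass $R/(R+2d/N)$. Hence the total variation distance $\pi_{ab}$ between the joint and product laws is at most $2d/i$. It follows that
$$\max_aN^{-d}\sum_b\pi_{ab}^{1/2}\to0.\tag{7}$$

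*Step 4: concentration.* For functions $\mathcal V_a,\mathcal V_b$ of the two restrictions, Cauchy–Schwarz gives
$$|\operatorname{Cov}(\mathcal V_a,\mathcal V_b)|\le C\pi_{ab}^{1/2}\|\mathcal V_a\|_4\|\mathcal V_b\|_4 .$$
Taking $\mathcal V_a=E_a$ and using (7) gives $\operatorname{Var}\|\eta^*\|_P^2=o(\kappa^2)$.

Next take the centred variables $\mathcal V_a=\int_{Q_a}\eta^*\chi\,dP$. They satisfy $|\mathcal V_a|\le(\kappa E_aN^{-d})^{1/2}\|\chi1_{Q_a}\|_P$. By (7) and $2st\le s^2+t^2$, we get $\mathbb E\langle\eta^*,\chi\rangle_P^2\le o(\kappa)\|\chi\|_P^2$, uniformly in $\chi$. Combining these bounds with (6) and letting $K\to\infty$ proves (5).

*Step 5: averaging the trees.* Expand
$$\Psi_j(F)=\|G\|_P^2+\frac2M\sum_m\langle G,\eta_m\rangle_P+\frac1{M^2}\sum_m\|\eta_m\|_P^2+\frac1{M^2}\sum_{m\ne m'}\langle\eta_m,\eta_{m'}\rangle_P .$$
By (5), the second term is $o(\sqrt{\kappa/M})$ in $L^2$, and the third is $\Lambda_j/M+o(\kappa/M)$ in $L^1$. In the fourth, distinct unordered pairs are uncorrelated. Conditioning on $\eta_2$ in (5) gives $\mathbb E\langle\eta_1,\eta_2\rangle_P^2=o(\kappa^2)$, so this term is $o(\kappa/M)$ in $L^2$. Lemma 7 completes the proof. ∎

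**Proof for Corollary 3.** By Theorem 2(1), $\Lambda_j$ has exact order $1+\gamma$. If $(1+\gamma)/M\to0$, Theorem 1 gives consistency. Along any subsequence on which this ratio is bounded away from zero, it gives
$$\mathbb P\big(\psi_j(f)\le\Psi_j+\Lambda_j/(2M)\big)\to0 .$$
This proves parts 1 and 2. For part 3, write
$$\tilde\psi_j=\frac{M\psi_j(f)-M^{-1}\sum_m\psi_j(f_m)}{M-1}.$$
Apply Theorem 1 to the forest and to each tree. The terms $\Lambda_j$ cancel, leaving an error $o(1+(1+\gamma)/M)$. ∎

## C Proofs for the Leakage Constants

### C.1 Sharp Gates: Theorem 2(2)

Scale so that $\lambda=1$ and $c=\gamma$. By Lemma 6(a) and (c), as $Q\uparrow\mathbb R^d$,
$$c^{-1}\mathbb E\int_{\mathcal X}(J^Q_{jk})^2dx\to c^{-1}\mathbb EJ_{jk}^2,$$
uniformly in $c\ge1$.

Fix $Q$ and the tree, and let $c\to\infty$ in (3). The thresholds are almost surely distinct, so cross terms vanish. Substituting $x_j=u_v+z/c$ in the diagonal terms gives
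$$\frac1c\int_{\mathcal X}(J^Q_{jk})^2dx\to\frac16\sum_{v:\,k_v=j}\int_{v\cap\mathcal X\cap\{x_j=u_v\}}[z_k]^2 .$$
Here $[z_k]$ is the difference between the $k$-th coordinates of the centres of the two adjacent leaves. By (4), expectations converge as well.

Cuts arrive at rate $du\,dt$. The expected sum is therefore the average, over $x\in\mathcal X$ and $t\in(0,1)$, of $\mathbb E[z_k]^2$ in the following experiment. The cell containing $x$ at time $t$ is cut through $x$ in coordinate $j$, and its two halves then grow independently for time $1-t$. As $Q\uparrow\mathbb R^d$, the truncation of the exponential distances disappears by dominated convergence.

If $k=j$, the two adjacent leaves extend from $x$ by independent unit exponentials. Thus $\mathbb E[z_j]^2=6/4$.

If $k\ne j$, the upper faces of the two leaves lie at distances $R_i=\min(T_0,T_i)$ for $i=1,2$. Here $T_0,T_1,T_2$ are independent exponentials with rates $t,1-t,1-t$. Each $R_i$ is a unit exponential, and
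$$\mathbb ER_1R_2=\int_0^\infty\!\!\int_0^\infty e^{-t\max(a,b)-(1-t)(a+b)}\,da\,db=\frac2{2-t}.$$
The lower faces are an independent copy. Hence
$$\mathbb E[z_k]^2=\tfrac12\mathbb E(R_1-R_2)^2=2-\frac2{2-t},$$
whose integral over $t$ is $2(1-\log2)$. Multiplying by $1/6$ gives the two constants. ∎

### C.2 Exact Order: Theorem 2(1)

The upper bound is Lemma 6(a). By C.1, the lower bound holds for $\gamma$ above some $\gamma_0$. For $\gamma\le\gamma_0$, scale so that $c=1$ and $\lambda\ge1/\gamma_0$. Put $s=\min\{1/(2\gamma_0),1/(20d)\}$.

Let $v$ be the cell containing $0$ at time $s$ in a large box $Q$. The walker from $0$ misses $v$ only if a wrong point arrives by time $s$. So $\mathbb E(1-\phi_v(0))\le2ds$, and $\mathbb P(\phi_v(0)<1/2)\le1/5$. We can therefore fix $K$ such that, for all large $Q$, the following event has probability at least $1/2$:
$$\phi_v(0)\ge\tfrac12,\quad\text{and every face of }v\text{ is at a distance in }[1/K,K]\text{ from }0 .$$
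Put $x'=(K+5)e_j$. On this event $\phi_v(x')\le g(-5)<1/100$.

Condition on a tree at time $s$ in this event. Then $H^Q_k(0)-H^Q_k(x')$ is a sum of independent contributions, one from each cell. If the $k$-th side of $v$ is $[l,l+w]$, the contribution of $v$ is, up to a constant,
$$\phi_v(0)\big(H^v_k(0)-l\big)-\phi_v(x')\big(H^v_k(x')-l\big).\tag{8}$$

Choose $N$ with $g(K)^N\le1/8$. With probability at least some $\epsilon=\epsilon(K,s,d)>0$, the only cuts in $v$ during $(s,2s]$ are $N$ cuts in coordinate $k$, at increasing thresholds in $(l,l+w/8)$. A walker with input $0$, started at $v$, then ends in this strip with probability at least $7/8$. So $H^v_k(0)\le l+w/4$, whatever happens later. Symmetrically, $H^v_k(0)\ge l+3w/4$ with probability at least $\epsilon$.

The values of (8) on these two events differ by at least $w/4-w/100$, and $w\ge2/K$. Thus $\operatorname{Var}(H^Q_k(x')-H^Q_k(0))\ge\epsilon'>0$, uniformly in $\gamma\le\gamma_0$ and large $Q$. By Cauchy–Schwarz, this variance is at most
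$$(K+5)\int_0^{K+5}\operatorname{Var}J^Q_{jk}(te_j)\,dt ,$$
which tends to $(K+5)^2\operatorname{Var}J_{jk}$. ∎

### C.3 Soft Gates: Theorem 2(3)

Scale so that $c=1$. By Lemma 6(d), $J^Q$ converges in $L^2$ as $\lambda\to\infty$, uniformly in $Q$. So $A_d(0)$ and $B_d(0)$ exist, and we may let $\lambda\to\infty$ before $Q\uparrow\mathbb R^d$.

*Step 1: a martingale.* Fix $k$ and write $p(u)=g(x_k-u)$. For a cell $v$ with $k$-th side $[l,r]$, put $\mu(v;x)=l+\int_l^rp$. Define
$$\mathcal M_t(x)=\sum_{v\text{ leaf at time }t}\phi_v(x)\mu(v;x).$$
Cuts in other coordinates leave $\mathcal M_t$ unchanged. Cutting $v$ at $u$ in coordinate $k$ adds $\phi_v\Delta$, where
$$\Delta=p(u)\int_l^u\bar p-\bar p(u)\int_u^rp .$$
Fubini's theorem gives $\int_l^r\Delta\,du=0$ for every $x$. So $\partial_j\mathcal M_t(x)$ is a martingale with a deterministic initial value. Its jumps are $\phi_v(S_j(v)\Delta+1\{j=k\}\Delta')$, where
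$$\Delta'=\partial_{x_k}\Delta=p(u)\bar p(u)\Big(\int_l^u\bar p+\int_u^rp\Big)-p(u)\int_l^up\bar p-\bar p(u)\int_u^rp\bar p .$$
This martingale differs from $J^Q_{jk}(x)$ at lifetime $t$ by at most $\mathbb E_T[(|S_j(I_t)|+1)W^k_t]$. By Lemma 5, the difference tends to zero in $L^2$. The limiting variance is therefore the expected sum of the squared jumps.

*Step 2: factorization.* Take $x=0$ and a cube $Q$ centred at $0$. For a one-dimensional walker, let $\varphi_t$ be the product of the probabilities of the branches taken by time $t$. Let $S_t$ be the sum of $\theta-p$ over its cuts. Define
$$w(t)=\mathbb E\varphi_t,\qquad s(t)=\mathbb E\varphi_tS_t^2,$$
$$a(t)=\mathbb E\Big[\varphi_t\int_{L_t}^{R_t}(S_t\Delta+\Delta')^2du\Big],\qquad b(t)=\mathbb E\Big[\varphi_t\int_{L_t}^{R_t}\Delta^2du\Big].$$
For any function $h$ of the leaves at time $t$, we have $\sum_v\phi_v^2h(v)=\mathbb E_T[\phi_{I_t}h(I_t)]$. Moreover, $\phi_{I_t}$ is a product of $d$ independent copies of $\varphi_t$. The expected sums of squared jumps for $j=k$ and for $j\ne k$ are therefore
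$$\int_0^\infty w^{d-1}a\,dt\qquad\text{and}\qquad\int_0^\infty w^{d-2}s\,b\,dt.\tag{9}$$

Let $Q\uparrow\mathbb R^d$ with the Poisson points fixed. For each $t$, the final interval eventually stops changing and the set of cuts increases. Let $\Sigma(t)$ be the sum of $|\theta-p|$ over all points up to time $t$. Then $|S_t|\le\Sigma(t)$ and $1-\varphi_t\le\Sigma(t)$. We also have $|\Delta|,|\Delta'|\le r-l$ and, with $p=p(u)$,
$$|\Delta|\le-p\log p-\bar p\log\bar p,\qquad |\Delta'|\le p\bar p\,(2-\log(p\bar p)).\tag{10}$$
Hence the four functions converge, and we keep their names for the limits. The functions $a$ and $sb$ are uniformly bounded for $t\le2$. By Lemma 5, they are uniformly $O(t^{-3}\log^2t)$ for $t\ge2$. So, in the limit, the integrals (9) equal $A_d(0)$ and $B_d(0)$.

*Step 3: small times.* Fix $K$. Points outside $[-K,K]$ contribute to $\Sigma(t)$ a sum whose first two moments are $O(te^{-K}+t^2)$. Configurations with two or more points inside contribute $O_K(t^2)$ to $1-w$ and to $s$. So do those with one point inside and a wrong point outside. A single point inside, with no wrong point outside, is a cut. Letting $t\to0$ and then $K\to\infty$ gives
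$$\frac{1-w(t)}t\to\int2p\bar p\,du=2,\qquad \frac{s(t)}t\to\int2p^2\bar p^2\,du=\frac13 .$$

As $t\to0$, the interval increases to $\mathbb R$, while $\varphi_t\to1$ and $S_t\to0$. For $l=-\infty$ and $r=\infty$,
$$\Delta=\bar p\log\bar p-p\log p,\qquad \Delta'=-p\bar p\,(2+\log(p\bar p)).$$
Use dominated convergence with (10), and substitute $|du|=dp/(p\bar p)$. This gives
$$a(0+)=\int_0^1p\bar p\,(2+\log(p\bar p))^2\,dp=\frac{32-3\pi^2}{54},$$
because under the $\mathrm{Beta}(2,2)$ law, $\log(p\bar p)$ has mean $-5/3$ and variance $31/9-\pi^2/3$. Likewise,
$$b(0+)=2\int_0^1\frac{p\log^2p}{1-p}\,dp-2\int_0^1\log p\,\log\bar p\,dp=2\big(2\zeta(3)-2\big)-2\Big(2-\frac{\pi^2}6\Big).$$

*Step 4: large dimension.* The function $w$ is nonincreasing and less than $1$ for $t>0$, and $a$ and $sb$ are integrable. So times $t\ge t_0>0$ contribute exponentially little to (9) as $d\to\infty$. Step 3 then gives
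$$A_d(0)\sim a(0+)\int_0^\infty e^{-2dt}\,dt=\frac{a(0+)}{2d},\qquad B_d(0)\sim\frac{b(0+)}3\int_0^\infty te^{-2dt}\,dt=\frac{b(0+)}{12d^2}.$$
These are the stated constants. ∎

## D Proof for Fixed Gates

*Step 1: convergence.* By Lemma 5(a), the walker's cell shrinks to a point $Y$. Take $q>d$ in Lemma 6(d). Then $F_m$ converges in $q$-th mean in the Sobolev space $W^{1,q}(\mathcal X)$. By Morrey's inequality the limit $F_m^\infty$ is continuous, and $F_m^\infty(x)=\mathbb E_Tf_0(Y)$ almost surely for each $x$. Lemma 7 now gives $\mathbb E|\psi_j(f)-\Psi_j(F^\infty)|\to0$ for every sequence $M$.

*Step 2: the law of $Y$.* The coordinates of $Y$ are independent. In one coordinate, the successive intervals form Kerov's exterior hook walk [7, 13]. We include a short verification of his identity. For $z>1$, put
$$h(l,r)=\frac1{z-l}\exp\Big(\int_l^r\frac{p(u)}{z-u}\,du\Big)=\frac1{z-r}\exp\Big(-\int_l^r\frac{\bar p(u)}{z-u}\,du\Big).$$
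Both of the following integrands are exact derivatives:
$$\int_l^r\bar p(u)h(l,u)\,du=1-(z-r)h(l,r),\qquad \int_l^rp(u)h(u,r)\,du=(z-l)h(l,r)-1 .$$
The two integrals sum to $(r-l)h(l,r)$, so $h(L^k_t,R^k_t)$ is a bounded martingale. Since $p(u)=\mathbb P(U_k>u)$ on $(0,1)$,
$$\mathbb E\frac1{z-Y_k}=h(0,1)=\exp\big(-\mathbb E\log(z-U_k)\big).$$
By [3], the mean of a Dirichlet process whose base measure is the law of $U_k$ satisfies the same identity. This transform determines a law on $[0,1]$, so $\mathbb EF_1^\infty=\mathcal K_cf_0$.

Independence of the trees gives the formula for $\mathbb E\Psi_j(F^\infty)$, with
$$V_j=\mathbb E\|\partial_j(F_1^\infty-\mathcal K_cf_0)\|_P^2 .$$
It also gives the limit as $M\to\infty$.

The law of $Y_k$ depends only on $x_k$, so $\mathcal K_cf_0$ ignores every variable that $f_0$ ignores. Lemma 5(c) gives $\|\mathcal K_cf_0-f_0\|_\infty\le C/c$. Hence, for large $c$, the function $\mathcal K_cf_0$ depends on every variable on which $f_0$ depends.

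*Step 3: positivity of $V_j$.* We first show that a tree can steer the walker. Let $y$ be interior to a cell $v$, and let $\epsilon>0$. We claim that, with positive probability, the subtree of $v$ brings the walker within $\epsilon$ of $y$ with probability at least $1-\epsilon$, for every input $x\in\mathcal X$.

Cut the first coordinate near $y_1$. In the left child, cut $N$ times at decreasing thresholds within $\epsilon$ of $y_1$, always subdividing the leftmost piece. Do the mirror image in the right child. Every branch has probability at most $g(c)<1$, so the walker ends in one of the two outer pieces with probability at most $g(c)^N$. Repeat this in every piece for each remaining coordinate, with $N$ such that $d\,g(c)^N\le\epsilon$. A finite pattern of cuts with thresholds in open sets has positive probability. This proves the claim.

Suppose $f_0$ is not constant. Choose interior points $y,y'$ with $y_j<y'_j$ and $f_0(y)\ne f_0(y')$. Choose distinct $x,x'\in\mathcal X$ that differ only in coordinate $j$. If $V_j=0$, then $F_1^\infty(x')-F_1^\infty(x)$ is almost surely constant.

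Steering the whole tree to $y$ shows that this constant is zero. On the other hand, with positive probability the root is cut in coordinate $j$ at some $u\in(y_j,y'_j)$, its left subtree steers to $y$, and its right subtree steers to $y'$. The difference is then arbitrarily close to
$$\big[g(c(x'_j-u))-g(c(x_j-u))\big]\big(f_0(y')-f_0(y)\big),$$
which is bounded away from zero uniformly in $u\in[0,1]$. This contradiction proves $V_j>0$ and completes the proof of Theorem 4. ∎
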